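# Sharp Power Limits for T-Rex Voting with Gaussian Dummies under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract—**The T-Rex selector and its dependency-aware extension let real variables compete with random dummies along forward selection paths and then select by counting votes. We bound what any such rule can achieve, whichever graph, penalty, or calibration it uses. We consider the Gaussian linear model with $p\ge n$ predictors, restricted isometry constant $\delta$, at most $k$ active variables, and $N$ Gaussian dummies. All results are asymptotic: $k\to\infty$, while $k$, $\log N$, and the number of dummies included per path are $n^{o(1)}$.

For LARS, the Lasso, and orthogonal matching pursuit, suppose that a rule controls the false discovery rate (FDR) at level $\alpha$ over all $k$-sparse signals. If $N\le p^{(1-\eta)\delta^2k/s}$ for fixed $s$ and $\eta>0$, its worst-case power against $s$ arbitrarily strong variables is at most $\alpha$, which is the power of a coin flip. For $\delta\to0$ and $N\ge p^{1+\eta}$, the minimax power is a step function of $\delta^2k\log p/\log N$, which we determine away from its jumps. A second barrier remains when all active variables are strong. For Lasso votes and fixed $\delta$, the minimax power is at most $\min\{1,\alpha/\delta^2\}$, with equality if $\log N/\log p\to\infty$. In both settings, a rule that reads coefficient magnitudes has vanishing FDR and full power.

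**Index Terms—**T-Rex selector, false discovery rate, minimax lower bound, dependent variables, restricted isometry.

## I. Introduction

Genomics and many signal processing tasks call for finding a few relevant variables among a large number of dependent candidates. The usual error criterion is the false discovery rate (FDR) [3]. When the variables outnumber the samples, two prominent approaches are model-X knockoffs [4] and the Terminating-Random Experiments (T-Rex) selector [2]. The latter appends random dummies to the predictors, stops a forward selection path once a few dummies have entered, and repeats this experiment. A real variable earns a vote whenever it is included before the stop.

The guarantee in [2] assumes that null variables compete like dummies. To handle dependence, Machkour, Muma, and Palomar [1] introduced the dependency-aware selector T-Rex+DA, which penalizes votes according to a hierarchical model of the predictors. Their Theorems 2 and 3 assert FDR control for every nested group design as the number of experiments tends to infinity, by reduction to the guarantee in [2]. Later work has made dummies cheaper [5], learned the error estimator [6], and changed the forward selection method [7]. Simulations in [8] show the FDR rising with dependence, also for T-Rex+DA.

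These developments raise a question: would a better graph, penalty, or calibration make voting both valid and powerful under dependence? We answer it in the sparse asymptotic regime of Section II, for Gaussian dummies and designs with restricted isometry constant $\delta$. Our contributions are as follows.

1. We prove a lower bound on the number of dummies that any vote-based selector needs (Theorem 1). For a single strong variable, FDR control over $k$-sparse signals with power above $\alpha$ requires about $p^{\delta^2k}$ dummies.
2. For Lasso votes and fixed $\delta$, we prove a power ceiling of $\alpha/\delta^2$ that holds even when weak signals are excluded (Theorem 2).
3. We attain the first bound when $\delta\to0$ and $N\ge p^{1+\eta}$, away from finitely many critical exponents (Theorem 3). We attain the second when $\log N/\log p\to\infty$ (Theorem 4).

The closest earlier results concern the errors of a single algorithm. The Lasso includes null variables when the irrepresentable condition fails [9], and it does so early under linear sparsity [10]. Orthogonal matching pursuit (OMP) can start with a null variable once $\delta$ is of order $k^{-1/2}$ [11], and our first design uses that mechanism. Those results leave open whether the errors can be recognized afterwards from the design and from repeated experiments. We show that they cannot be, and we are not aware of an earlier lower bound of this kind.

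Three further ideas are borrowed. Biasing one coordinate through many hidden small coefficients appears in [12]. The mixture argument in Lemma 4 is standard in signal detection [13]. Lemma 5 is a variant of the Lasso sparsity bounds in [14], [15].

Organization: Section II defines vote-based selectors and their minimax power. Section III proves the two impossibility results. Section IV gives the matching selectors, and Section V concludes. Technical proofs are collected in the Appendix.

## II. The T-Rex Framework

This section fixes the model, the random experiments, and the class of selectors.

### A. FDR and TPR

Let $y=X\beta+\epsilon$ with $\epsilon\sim\mathcal N(0,I_n)$. The matrix $X$ is deterministic and has unit-norm columns $x_1,\dots,x_p$. Centering the data only replaces $n$ by $n-1$. The variables in $\mathcal A=\operatorname{supp}\beta$ are *active*, and the others are *null*. A selected set $\widehat{\mathcal A}$ has false discovery rate and true positive rate (power)
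$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{|\widehat{\mathcal A}|\vee1},\qquad \mathrm{TPR}=\mathbb E\,\frac{|\widehat{\mathcal A}\cap\mathcal A|}{|\mathcal A|\vee1}.$$
The first fraction is the false discovery proportion (FDP).

The class $\mathcal X_\delta$ consists of the designs with
$$\|X_J^\top X_J-I\|_2\le\delta\quad\text{whenever }|J|\le k^2.\tag{1}$$
In particular, $\|X_J^\top X_{J'}\|_2\le\delta$ for disjoint sets with $|J\cup J'|\le k^2$. We use three signal classes:

- $\mathcal B$ contains all $\beta$ with at most $k$ nonzero entries.
- $\mathcal S$ contains the *strong* signals, i.e., the nonzero $\beta\in\mathcal B$ whose nonzero entries all have magnitude at least $\gamma$.
- $\mathcal S_s$ contains the strong signals with exactly $s$ nonzero entries.

### B. Random Experiments

There are $N$ independent dummies, divided into batches of size $p$. Each dummy is a standard Gaussian vector scaled to unit norm. An *experiment* appends a nonempty union of batches to $X$ and runs LARS [16], the Lasso homotopy, or OMP.

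For a coefficient vector $b$, let $r$ be its residual. Its *level* $\ell$ is the largest value of $|x^\top r|$ over all columns $x$ of the experiment. We use the following standard properties.

- All three methods continue while $\ell>0$. They include a column $x$ only when its coefficient is zero and $|x^\top r|=\ell$.
- For LARS and the Lasso, $\ell$ decreases continuously and $r$ is piecewise affine in $\ell$. An included column keeps $x^\top r=\pm\ell$, with the sign it had at inclusion.
- The Lasso point at level $\ell$ minimizes $\frac12\|r\|_2^2+\ell\|b\|_1$. A column is removed when its coefficient returns to zero.
- LARS and OMP never remove columns. The OMP residual is orthogonal to the included columns.

Ties are broken by index, and columns in the span of the included ones are skipped.

The *candidate set* $\mathcal C(T)$ contains the real variables that are included when the number of included dummies first reaches $T$. If this never happens, it contains those included at the end of the run.

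### C. Vote-Based Selectors

**Definition 1** (Vote-based selector). A vote-based selector is a possibly randomized rule that observes $X$ and the candidate sets $\mathcal C(1),\dots,\mathcal C(T_{\max})$ of every experiment. It outputs a subset of the union of these sets. It may know all model parameters except $\beta$.

In words, the selector can reuse batches and choose experiments freely, but it sees the response only through the candidate sets. The relative occurrences of [1], [2] are averages of indicators of these sets, and a dendrogram is a function of $X$. Hence T-Rex and T-Rex+DA are vote-based, with any group design computed from $X$.

**Definition 2** (Minimax power). For signal classes $\mathcal B_0$ and $\mathcal B_1$, let $\Pi(\mathcal B_0,\mathcal B_1)$ be the supremum of
$$\liminf_{n\to\infty}\ \inf_{X\in\mathcal X_\delta,\ \beta\in\mathcal B_1}\mathrm{TPR}$$
over all sequences of vote-based selectors that satisfy
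$$\limsup_{n\to\infty}\ \sup_{X\in\mathcal X_\delta,\ \beta\in\mathcal B_0}\mathrm{FDR}\le\alpha.$$

Throughout, $\alpha,\delta_0\in(0,1)$, $s\in\mathbb N$, and $c_0>0$ are fixed, and we assume
$$n\le p\le N,\qquad k\to\infty,\qquad k+T_{\max}+\log N=n^{o(1)},\qquad \tfrac1k\le\delta\le\delta_0,\qquad \gamma\ge n^{c_0}.\tag{A}$$
A fixed signal-to-noise ratio with a fixed number of equal coefficients, as in the base simulation of [1], corresponds to $\gamma\asymp\sqrt n$. There is no upper limit on $\gamma$.

## III. Methodology and Main Theoretical Results

We construct signals with different supports whose candidate sets have nearly the same joint law. We first give conditions under which this happens and then apply them to two designs.

### A. Preliminaries

Write $t_L=\sqrt{2\log L}$ and $\xi_j=x_j^\top\epsilon$. The symbol $\vartheta$ denotes a deterministic sequence of size $n^{-1/2+o(1)}$ that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $X\in\mathcal X_\delta$ and $\beta\in\mathcal B$. Lemmas 1–4 are proved in the Appendix.

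**Lemma 1** (Noise and dummies). *There is a deterministic $\tau=(1+o(1))t_p$ such that the following hold w.h.p.*

*(a) Every dummy has inner product at most $\vartheta$ in magnitude with every other column.*

*(b) We have $\max_j|\xi_j|\le(1+o(1))t_p$. Over a prescribed set of $p^{o(1)}$ indices, the maximum is $o(t_p)$.*

*(c) Over a prescribed set of $L\ge p$ dummies $z$, we have $\max|z^\top\epsilon|=(1+o(1))t_L$.*

*(d) Every batch has more than $T_{\max}$ dummies with $|z^\top\epsilon|\ge\tau-\vartheta$. Only $n^{o(1)}$ real variables have $|\xi_j|>\tau-1/\tau$.*

**Lemma 2** (Sparse points). *Fix an experiment with $L$ dummies. W.h.p., the following holds for every $b$ supported on real variables for which $J=\mathcal A\cup\operatorname{supp}b$ has at most $k^2$ elements:*
$$\|\beta-b\|_2\le\frac{\sqrt{|J|}\,\ell+\|\xi_J\|_2}{1-\delta},\qquad \ell\ge(1-o(1))t_L.\tag{2}$$
*If a dummy attains the level, then $\ell=(1+o(1))t_L$ and $\|\beta-b\|_2\le n^{o(1)}$.*

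Loosely speaking, votes resolve correlations only between $t_p$ and $t_N$. Weaker variables receive no votes, and stronger ones receive all votes.

### B. Padded Designs and Reference Runs

**Definition 3** (Padded design). A padded design has two parts. The *block* consists of $n^{o(1)}$ columns whose Gram matrix has spectrum in $[1-\delta,1+\delta]$. The remaining columns are *fillers*. They lie in a subspace $V$ of dimension $\lfloor n/\log n\rfloor$ orthogonal to the block, and their pairwise inner products are at most $\vartheta$ in magnitude.

Random unit vectors in $V$ show that such fillers exist. A padded design belongs to $\mathcal X_\delta$ because $k^2\vartheta\le1/k$ for large $n$.

Fix a subset $U$ of the block of bounded size, called the *core*. We consider responses
$$y=X_Uc+\nu+\epsilon,\tag{3}$$
where $\nu$ is orthogonal to $X_U$ and is a combination of block columns with coefficient $\ell_1$-norm at most $n^{o(1)}$.

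Call a point of a run *tame* if its included columns consist of core variables, fillers with $|\xi_j|>\tau-1/\tau$, and at most $T_{\max}$ dummies.

**Lemma 3** (Tame points). *W.h.p., the following hold at all tame points of all experiments.*

*(a) We have $\ell\ge(1-o(1))t_p$, and no filler with $|\xi_j|\le\tau-1/\tau$ attains the level.*

*(b) A new filler or dummy can be included only if $\ell\le(1+o(1))t_N$.*

*(c) Every block column $x$ satisfies $x^\top r=x^\top X_U(c-b_U)+x^\top\nu+o(\ell)$.*

Thus, a run remains tame up to its $T_{\max}$th dummy unless it includes a block column outside the core.

**Definition 4** (Reference run). Let $\sigma\in\{\pm1\}^U$. The reference run deletes the block columns outside $U$. It treats the core as included from the start, with signs $\sigma$, and never removes it. Its initial residual is
$$P_U^\perp y+\ell u,$$
where $P_U^\perp$ projects onto the orthogonal complement of the core. For OMP, $u=0$. For LARS and the Lasso, $u=X_U(X_U^\top X_U)^{-1}\sigma$, and $\ell$ decreases from infinity.

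On the event of Lemma 1(a), an actual run has the same candidate sets as its reference run under the following condition:

> **(C)** When the first column outside the core is included, the whole core is included with signs $\sigma$. No core variable is removed later, and no other block column is ever included.

Indeed, the residual at that first inclusion is $P_U^\perp y+\ell u$. Fillers and dummies satisfy $|x^\top u|\le\vartheta<1$, so the reference run includes none of them earlier. From then on, the two runs perform the same steps.

**Lemma 4** (Indistinguishability). *Fix a padded design and its core. Take two responses of the form (3), with sign vectors that give the same value of $\|u\|_2$. Then the laws of their reference candidate sets, jointly over all experiments and all $T$, have total variation distance $o(1)$.*

### C. A Lower Bound on the Number of Dummies

The decisive quantity is
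$$R_n=\frac{\delta^2k\log p}{\log N}.$$

**Theorem 1** (Dummy budget). *Assume (A), and let the forward method be LARS, the Lasso, or OMP. If $f\in\{1,\dots,s\}$ and $\liminf R_n>f$, then*
$$\Pi(\mathcal B,\mathcal S_s)\le\alpha s/f.$$
*For LARS and OMP, the bound also holds with unrestricted $T_{\max}$, provided that $\log n=o(\log p)$ and the selector consults at most $p^{o(1)}$ experiments, which it may choose adaptively.*

*Proof.* We prove the first statement here and defer the extension to the Appendix.

*Design.* Let $m=\lfloor(k-s)/f\rfloor$. The block consists of $s$ mutually orthogonal stars. Star $i$ has orthonormal *leaves* $x_{i1},\dots,x_{im}$ and a *center*
$$x_i=\frac{\delta}{\sqrt m}\sum_{l=1}^m x_{il}+\sqrt{1-\delta^2}\,e_i,$$
where $e_i$ is a unit vector orthogonal to the leaves. The Gram matrix has eigenvalues $1$ and $1\pm\delta$. The core consists of the centers, and all signs are positive.

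*Signals.* Put $a=(1-\eta)t_p$ and $g=\delta\sqrt m\,a$. Since
$$g^2=(1-\eta)^2(1+o(1))\,\frac{R_n}{f}\,t_N^2,$$
we can fix $\eta>0$ so that $g\ge(1+\eta)t_N$ for large $n$.

Let $F\subseteq\{1,\dots,s\}$ be empty or have $f$ elements. Define $\beta^F$ as follows. In a star outside $F$, only the center is active, with coefficient $\gamma$. In a star in $F$, the center is null and every leaf has coefficient $a$. Then $\beta^\varnothing\in\mathcal S_s$, and every $\beta^F$ lies in $\mathcal B$.

The response has the form (3), with $c_i=\gamma$ for $i\notin F$, $c_i=g$ for $i\in F$, and
$$\nu=\sum_{i\in F}\Big(a\sum_lx_{il}-gx_i\Big).$$
Every leaf has inner product $0$ or $(1-\delta^2)a$ with $\nu$.

*Condition (C).* At a tame point, Lemma 3(c) gives
$$x_i^\top r=c_i-b_i+o(\ell).\tag{4}$$
Hence $c_i-b_i=O(\ell)$. By Lemma 3(a) and (c), every leaf satisfies
$$|x_{il}^\top r|\le a+O(\ell/\sqrt m)+o(\ell)<\ell.$$
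So no leaf is included, and all points are tame.

If $b_i=0$, then (4) forces $\ell\ge(1+\eta/2)t_N$. Equation (4) also shows that a center can be included only with a positive sign. By Lemma 3(b), all centers therefore have nonzero coefficients when the first filler or dummy is included. The Lasso level only decreases afterwards, so no center returns to zero. Thus (C) holds w.h.p. in all experiments.

*Conclusion.* By Lemma 4, the law of $\widehat{\mathcal A}$ is the same for all $F$, up to $o(1)$ in total variation. W.h.p., $\widehat{\mathcal A}$ contains no leaf. Under $\beta^F$, its FDP is then at least $|\widehat{\mathcal A}\cap F|/s$, where we identify $F$ with its centers. Consequently,
$$\mathrm{FDR}(\beta^F)\ge\frac1s\,\mathbb E_{\beta^\varnothing}|\widehat{\mathcal A}\cap F|-o(1).$$
Averaging over all sets $F$ of size $f$ yields
$$\max_{|F|=f}\mathrm{FDR}(\beta^F)\ge\frac fs\,\mathrm{TPR}(\beta^\varnothing)-o(1).\tag{5}$$
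This proves the claim. ∎

For $f=s$, the bound equals $\alpha$. The same power is obtained without any data by selecting all variables with probability $\alpha$.

**Corollary 1** (Default budget of T-Rex+DA). *Assume (A), except for its condition on $T_{\max}$, and let $\log n=o(\log p)$. Use LARS with the defaults of [1]: 20 experiments for each number of dummies, $L_{\max}=10p$, and $T_{\max}=\lceil n/2\rceil$. There are a design with all pairwise correlations $O(1/k)$ and signals $\beta\in\mathcal S_s$, $\beta'\in\mathcal B$ such that every vote-based selector using these experiments satisfies*
$$\mathrm{FDR}(\beta')\ge\mathrm{TPR}(\beta)-o(1).$$

*Proof.* Here $N=O(p)$, and the number of experiments is bounded. Apply (5) with $\delta^2=2s/k$ and $f=s$. ∎

In words, no change to the groups, the penalty, or the calibration can give this procedure both uniform FDR control and power above $\alpha$.

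**Remark 1.** Allowing the selector to output variables that received no vote adds at most $\alpha$ to the bound in Theorem 1. Let $\pi$ be the fraction of centers in $\widehat{\mathcal A}$, with $\pi=0$ for the empty set. The same averaging gives $\mathbb E\pi\le\alpha s/f+o(1)$. FDR control under $\beta^\varnothing$ gives $\mathbb P(\widehat{\mathcal A}\ne\varnothing)-\mathbb E\pi\le\alpha+o(1)$.

### D. A Power Ceiling for Strong Signals

Theorem 1 uses weak active variables. A barrier remains when FDR control is required only for strong signals.

**Theorem 2** (Power ceiling). *Assume (A), let $\delta\in(0,1)$ be fixed, and let the forward method be the Lasso. Then*
$$\Pi(\mathcal S,\mathcal S)\le\alpha/\delta^2.$$

*Proof.* Fix a positive rational $\phi=d'/d<\delta^2$.

*Design.* The block and the core both equal $U=\mathbb Z_d\times\{\pm1\}^{\mathbb Z_d}$. For $q\in\mathbb Z_d$, define
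$$\sigma^q(i,\omega)=\omega_q,\qquad F_q=\{(i,\omega):i-q\in\{1,\dots,d'\}\},\qquad \mathcal A_q=U\setminus F_q.$$
Let the two columns of $E_q$ be the restrictions of $\sigma^q$ to $\mathcal A_q$ and to $F_q$, extended by zero and normalized. These $2d$ columns are orthonormal, because $\sum_\omega\omega_q\omega_{q'}=0$ for $q\ne q'$. Set
$$Q=\begin{pmatrix}-\sqrt\phi&\sqrt{1-\phi}\\ \sqrt{1-\phi}&\sqrt\phi\end{pmatrix},\qquad G=I+\delta\sum_qE_qQE_q^\top.$$
Since $Q^2=I$, the spectrum of $G$ lies in $[1-\delta,1+\delta]$. Every index belongs to exactly $d'$ of the sets $F_q$, so every diagonal entry equals $1+\delta\,2^{-d}\operatorname{tr}Q=1$. We take $G$ as the Gram matrix of the block.

We have $\sigma^q=\sqrt{|U|}\,E_q(\sqrt{1-\phi},\sqrt\phi)^\top$, and $Q$ maps this two-dimensional vector to $(0,1)^\top$. Using $(I+\delta Q)^{-1}=(I-\delta Q)/(1-\delta^2)$, we obtain
$$G^{-1}\sigma^q=\frac{\sqrt{|U|}}{1-\delta^2}\,E_q\begin{pmatrix}\sqrt{1-\phi}\\ \sqrt\phi-\delta\end{pmatrix}.\tag{6}$$
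Thus $G^{-1}\sigma^q$ has signs opposite to $\sigma^q$ on $F_q$. Moreover, $\|u\|_2^2=(\sigma^q)^\top G^{-1}\sigma^q$ does not depend on $q$.

*Condition (C).* Let $\beta^q$ equal $\gamma\sigma^q$ on $\mathcal A_q$ and zero elsewhere. It lies in $\mathcal S$ for large $n$. All points are tame, because the block equals the core. From the first inclusion of a filler or dummy onwards, $\ell\le(1+o(1))t_N=o(\gamma)$.

At such a point, hold the coefficients outside $U$ fixed. By Lemma 3(c),
$$X_U^\top r=G(\beta^q_U-b_U)+e,$$
where $e=o(\ell)$ collects the noise and the columns outside $U$. Consider
$$b_U=\beta^q_U+G^{-1}e-\ell\,G^{-1}\sigma^q.$$
This vector has signs $\sigma^q$. On $\mathcal A_q$ this follows from $\ell=o(\gamma)$, and on $F_q$ it follows from (6). It also gives $X_U^\top r=\ell\sigma^q$. It is therefore the unique minimizer of the Lasso objective in $b_U$, and (C) holds.

*Conclusion.* By Lemma 4, the law of $\widehat{\mathcal A}$ does not depend on $q$, up to $o(1)$. Let $\bar\pi=\mathbb E|\widehat{\mathcal A}\cap U|/|U|$, computed under $\beta^0$. The average over $q$ of $\mathrm{TPR}(\beta^q)$ is $\bar\pi+o(1)$. Under $\beta^q$, the FDP is at least $|\widehat{\mathcal A}\cap F_q|/|U|$, so the average FDR is at least $\phi\bar\pi-o(1)$. Hence $\Pi(\mathcal S,\mathcal S)\le\alpha/\phi$. Let $\phi\uparrow\delta^2$. ∎

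## IV. Optimal Vote-Based Algorithms

We now attain both bounds. Algorithm 1 compares a small experiment with a large one. If they agree, the active variables that were missed must be weak, which limits how many null variables they can push into the candidate set. We use the convention $\alpha s/0=\infty$.

> **Algorithm 1: Two-Budget Agreement.**
> 1. **Input:** $\alpha$, $s$, $f$, and $\eta>0$.
> 2. **Compute** $\mathcal C_-=\mathcal C(1)$ using the first $\lceil p^\eta\rceil$ batches.
> 3. **Compute** $\mathcal C_+=\mathcal C(1)$ using all $N$ dummies.
> 4. **If** $\mathcal C_-=\mathcal C_+$ and this set has $s$ elements, **output** it with probability $\min\{1,\alpha s/f\}$.
> 5. In all other cases, **output** $\varnothing$.

**Theorem 3** (Exact minimax power). *Assume (A), $\delta\to0$, and $\liminf\log N/\log p>1$. Suppose that $R_n\to R\in[0,\infty]\setminus\{1,\dots,s\}$, and put $f=\min\{s,\lfloor R\rfloor\}$. For LARS, the Lasso, and OMP,*
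$$\Pi(\mathcal B,\mathcal S_s)=\min\{1,\alpha s/f\}.$$
*Algorithm 1 attains this value when $\eta$ is sufficiently small.*

*Proof.* Theorem 1 gives the upper bound. Choose $\eta$ so that $N\ge p^{1+2\eta}$ for large $n$. If $R<s$, also require $(1+\eta)R<f+1$. Put $t_-=\sqrt{1+\eta}\,t_p$.

*Power.* Let $\beta\in\mathcal S_s$, and consider either experiment while only active variables are included. By (2), $\ell\ge(1-o(1))t_-$ and $\|\beta-b\|_2=O(\ell)$. Every null variable then satisfies
$$|x_j^\top r|\le|\xi_j|+\delta\|\beta-b\|_2<\ell.$$
So the first other column to be included is a dummy. At that point $\|\beta-b\|_2<\gamma$ by Lemma 2, and hence $\mathcal C_-=\mathcal C_+=\mathcal A$ w.h.p.

*FDR.* If $f=s$, the output is nonempty with probability at most $\alpha$. Suppose therefore that $R<s$. It suffices to show that, w.h.p., any common candidate set $\mathcal C$ of size $s$ contains at most $f$ null variables.

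Apply Lemma 2 at the end of the small experiment. There $|J|\le k+s$, and Lemma 1(b) gives $\|\xi_J\|_2=o(\sqrt k\,t_p)$. Thus, for a deterministic $M=(1+o(1))\sqrt k\,t_-$,
$$\|\beta_{\mathcal A\setminus\mathcal C}\|_2\le M,\qquad \delta^2M^2/t_N^2\to(1+\eta)R.\tag{7}$$
Write $e=X_{\mathcal A\setminus\mathcal C}\,\beta_{\mathcal A\setminus\mathcal C}$. By (1), $\|X_{\mathcal C}^\top e\|_2\le\delta M$.

Let $j\in\mathcal C$ be null. The large experiment has a point $b$, supported in $\mathcal C$, with $|b_j+x_j^\top r|\ge\ell$. For LARS and OMP, take the point at which $j$ is included. For the Lasso, take the final point. In each case, $\ell\ge(1-o(1))t_N$ by (2).

With $h=(\beta-b)_{\mathcal C}$, we have $r=\epsilon+e+X_{\mathcal C}h$. Multiplying by $X_{\mathcal C}^\top$ shows that $\|h\|_2=O(\ell)$. Since $h_j=-b_j$,
$$b_j+x_j^\top r=\xi_j+x_j^\top e+\big((X_{\mathcal C}^\top X_{\mathcal C}-I)h\big)_j.$$
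The last term is $O(\delta\ell)=o(\ell)$. Therefore,
$$|\xi_j+x_j^\top e|\ge(1-o(1))t_N.\tag{8}$$

It remains to remove the noise from (8). Fix $\theta>0$ with $\theta+(1+2\eta)^{-1/2}<1$. By Lemma 1(b), (8) implies $|x_j^\top e|>\theta t_N$. Hence $j$ belongs to one of the deterministic sets
$$H_D=\{i\notin\mathcal A:|x_i^\top X_{\mathcal A\setminus D}\,\beta_{\mathcal A\setminus D}|>\theta t_N\},$$
where $D\subseteq\mathcal A$, $|D|\le s$, and $\|\beta_{\mathcal A\setminus D}\|_2\le M$.

If $H_D$ has $v\le k$ distinct elements, then (1) gives $v\theta^2t_N^2\le\delta^2M^2$. By (7), each $H_D$ thus has bounded size. Their union has $O((k+1)^s)=p^{o(1)}$ elements, so Lemma 1(b) gives $\xi_j=o(t_N)$.

Every null $j\in\mathcal C$ consequently satisfies $|x_j^\top e|\ge(1-o(1))t_N$. Summing squares, the number of such variables is at most $(1+o(1))\delta^2M^2/t_N^2$, which is less than $f+1$ for large $n$. ∎

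For $s=1$, the minimax power therefore jumps from $\alpha$ to $1$ as $\log N$ passes $\delta^2k\log p$.

**Theorem 4** (Sharpness of the ceiling). *Assume (A), let $\delta\in(0,1)$ be fixed, and suppose that $\log N/\log p\to\infty$. For the Lasso,*
$$\Pi(\mathcal S,\mathcal S)=\min\{1,\alpha/\delta^2\}.$$

*Proof.* Theorem 2 gives the upper bound. Run one experiment with all dummies. Until a dummy is included, its points are Lasso solutions on $X$ alone. By Lemma 5 in the Appendix, those at levels $\ell\ge t_N/2$ have $O(k)$ nonzero entries.

By (2), the run starts above level $t_N/2$ and cannot reach that level without including a dummy. At the first dummy, Lemma 2 gives $\mathcal A\subseteq\mathcal C(1)$. Lemma 5 then bounds the FDP of $\mathcal C(1)$ by $\delta^2+o(1)$. Output this set with probability $\min\{1,\alpha/\delta^2\}$. ∎

**Remark 2.** Both barriers arise from discarding the coefficient magnitudes. Compute the Lasso on $X$ with penalty $\log p$, and select the variables with $|b_j|>\gamma/2$. Lemma 5 and the identity behind (2) give $\|b-\beta\|_2\le n^{o(1)}$ w.h.p. This rule has vanishing FDR on all of $\mathcal B$ and power tending to one on $\mathcal S$.

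## V. Conclusion

We have bounded the power of every selector that post-processes T-Rex candidate sets, and we have attained the bounds under the conditions of Theorems 3 and 4. In regime (A), FDR control over all $k$-sparse signals with power above $\alpha$ requires a number of dummies exponential in $\delta^2k\log p$. For Lasso votes and fixed $\delta>\sqrt\alpha$, full power is impossible at every budget allowed by (A), even when all signals are strong.

These are worst-case asymptotic statements, so voting may still work well on particular designs. They also do not cover non-Gaussian dummies or the adaptive dummies of [8]. Within their scope, a stronger guarantee requires either narrower assumptions on the data or information beyond the candidate sets.

## Appendix: Proofs and Technical Lemmas

We repeatedly use two standard bounds. If $\omega$ is uniform on the unit sphere of $\mathbb R^d$ and $v$ is a fixed unit vector, then
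$$\mathbb E\,e^{\lambda v^\top\omega}\le e^{\lambda^2/(2d)},\qquad \mathbb P(|v^\top\omega|>t)\le2e^{-dt^2/2}.\tag{9}$$

### A. Proof of Lemma 1

Part (a) follows from (9) with $t=\sqrt{8\log N/n}$ and a union bound. Part (b) is the Gaussian union bound.

Write a dummy as $z=w/\|w\|_2$ with $w$ standard Gaussian, and put $\zeta=w^\top\epsilon/\|\epsilon\|_2$. Given $\epsilon$, these $N$ variables are independent standard normals. W.h.p., $|\,\|\epsilon\|_2/\|w\|_2-1|\le\vartheta$ and $|\zeta|\le2t_N$ for all dummies. Hence $|z^\top\epsilon-\zeta|\le\vartheta$, which gives (c).

For (d), let $\mu=8(T_{\max}+\log N)$ and define $\tau$ by $p\,\mathbb P(|\zeta|>\tau)=\mu$. Since $\mu=p^{o(1)}$, we have $\tau=(1+o(1))t_p$. By the Chernoff bound, a batch has at most $\mu/2$ exceedances with probability at most $e^{-\mu/8}\le1/N$. There are only $N/p$ batches. Finally, the expected number of real variables with $|\xi_j|>\tau-1/\tau$ is $O(\mu)$, so w.h.p. there are at most $\mu\log n$ of them. ∎

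### B. Proof of Lemma 2

The identity $X_J^\top r=X_J^\top X_J(\beta-b)_J+\xi_J$ and (1) give the first inequality in (2). It follows that $\|\beta-b\|_1\le n^{o(1)}(\ell+1)$. By Lemma 1(a), every dummy satisfies
$$|z^\top r-z^\top\epsilon|\le\vartheta(\ell+1).$$
The remaining claims follow from Lemma 1(c). ∎

### C. Proof of Lemma 3

Let $Z$ consist of the core and the included fillers and dummies. By Lemma 1(d), it has $n^{o(1)}$ columns. By Lemma 1(a) and Definition 3, its Gram matrix has smallest eigenvalue at least $1-\delta_0-o(1)$.

Write $r=\nu+\epsilon+Zh$, so that $h_U=c-b_U$. The entries of $Z^\top(r-\nu-\epsilon)$ are at most $\ell+n^{o(1)}$ in magnitude. Hence $\|h\|_1\le n^{o(1)}(\ell+1)$. Every filler or dummy $x$ that is not included therefore satisfies
$$|x^\top r-x^\top\epsilon|\le\vartheta(\ell+1).\tag{10}$$

The experiment contains a whole batch. By Lemma 1(d), one of its dummies with $|z^\top\epsilon|\ge\tau-\vartheta$ is not included. Thus (10) gives $\ell\ge\tau-\vartheta$. Since $\vartheta\tau=o(1/\tau)$, (10) also shows that a filler with $|\xi_j|\le\tau-1/\tau$ stays strictly below the level. This proves (a).

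Part (b) follows from (10) and Lemma 1(b), (c). For (c), a block column $x$ has $x^\top\epsilon=o(t_p)$, and the columns of $Z$ outside the core contribute at most $\vartheta(\ell+1)$ to $x^\top r$. Both terms are $o(\ell)$. None of the events used depends on the choice of experiment. ∎

### D. Proof of Lemma 4

Decompose $\mathbb R^n=\operatorname{span}(X_U)\oplus V\oplus W$ orthogonally, so that $\dim W=(1-o(1))n$. Let $Z$ contain the fillers and dummies of an experiment. A reference residual has the form $\ell u+P_U^\perp(y-Zb_Z)$. Hence the reference run is determined by $Z^\top u$ and the inner products among $P_U^\perp y$ and the columns of $P_U^\perp Z$.

Apply orthogonal transformations of $\operatorname{span}(X_U)$ and of $W$ simultaneously to the dummies, to $u$, and to $P_U^\perp y$. This preserves all these inner products, the fillers, and the law of the dummies. The law of the reference candidate sets therefore depends on $u$ only through $\|u\|_2$.

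Furthermore, $P_U^\perp y=P_V\epsilon+(\nu+P_W\epsilon)$, and the two summands are independent. By the same invariance, we may replace $\nu$ by $\|\nu\|_2\,\omega$, with $\omega$ uniform on the unit sphere of $W$. Let $\omega'$ be an independent copy. By (9), the $\chi^2$-divergence of the resulting mixture from the standard Gaussian on $W$ is
$$\mathbb E\,e^{\|\nu\|_2^2\,\omega^\top\omega'}-1\le e^{\|\nu\|_2^4/(2\dim W)}-1=o(1).$$
So both laws are within $o(1)$ of the law for $\nu=0$. ∎

### E. Proof of Theorem 1 for Unrestricted $T_{\max}$

Use the same design and signals. The main proof, applied with $T_{\max}=1$, shows that the centers are included first and with positive signs. LARS and OMP never remove them. It remains to show that no leaf attains the level along a consulted reference run.

First, we show that w.h.p. all residuals in all experiments satisfy
$$\ell\ge(1-\eta/2)\,t_p\|r\|_2/\sqrt n.\tag{11}$$
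For a fixed unit vector $v$, a dummy satisfies $|z^\top v|\ge(1-\eta/3)t_p/\sqrt n$ with probability at least $p^{\eta/3-1}$ for large $n$. A batch contains no such dummy with probability at most $\exp(-p^{\eta/3})$. Take a union bound over all batches and over a $1/n$-net of the sphere with at most $(3n)^n$ points. Since $n\log(3n)+\log N=p^{o(1)}$, this proves (11).

Next, write a leaf as $x_{il}=(\delta/\sqrt m)x_i+x^\circ$ with $x^\circ\in W$. The first term contributes $o(\ell)$ to $x_{il}^\top r$. Let $w=P_Wy/\|P_Wy\|_2$. W.h.p., $\|P_Wy\|_2=(1+o(1))\sqrt n$, and so
$$|w^\top x^\circ|\le(1-\eta+o(1))\,t_p/\sqrt n.$$

Let $r'$ be the projection of $r$ onto $W\cap w^\perp$. Given $y$, rotating the dummies within this subspace rotates $r'$ and leaves all reference candidate sets unchanged. It therefore also leaves unchanged the experiments that the selector chooses on the basis of those sets. Hence $r'$ has a uniformly distributed direction at each breakpoint of each consulted run.

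Each run has at most $n+1$ breakpoints, so there are $p^{o(1)}$ combinations of run, breakpoint, and leaf. By (9), w.h.p. all of them satisfy $|x^{\circ\top}r'|\le o(t_p/\sqrt n)\|r\|_2$. Together with (11), this gives
$$|x_{il}^\top r|\le\Big(\frac{1-\eta}{1-\eta/2}+o(1)\Big)\ell$$
at every breakpoint. For LARS, the bound extends between breakpoints because $r$ is affine in $\ell$.

Thus (C) holds for all consulted experiments. Lemma 4 places no restriction on $T$, so (5) follows as before. ∎

### F. Size of the Lasso Solution

**Lemma 5.** *Let $\lambda_n/t_p\to\infty$. W.h.p., the following holds for every Lasso solution on $X$ with penalty $\lambda\ge\lambda_n$. The set $F$ of null variables with $|x_j^\top r|=\lambda$ satisfies*
$$|F|\le(\delta^2+o(1))\,(|F|+|\mathcal A|).\tag{12}$$

*Proof.* First consider a set $J=\mathcal A\cup F'$ of size at most $k^2$, where $F'$ is a nonempty set of null variables. Suppose that $b$ is supported in $J$, satisfies the Lasso optimality conditions on $J$, and has $|x_j^\top r|=\lambda$ on $F'$. Put
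$$h=(\beta-b)_J,\qquad v=X_J^\top X_Jh=X_J^\top r-\xi_J.$$
Then $|v_j|=(1+o(1))\lambda$ on $F'$, and $|v_j|\le(1+o(1))\lambda$ on $\mathcal A$. Moreover, $h_jv_j\le0$ on $F'$.

By (1), $\|v-h\|_2\le\delta\|h\|_2$. Squaring gives $2v^\top h\ge\|v\|_2^2+(1-\delta^2)\|h\|_2^2$, and hence the Kantorovich bound in the first step of
$$\sqrt{1-\delta^2}\,\|v\|_2\|h\|_2\le v^\top h\le\|v_{\mathcal A}\|_2\|h\|_2.$$
So $\|v_{F'}\|_2^2\le\delta^2\|v\|_2^2$. This proves (12) for $F'$, and in particular $|F'|=O(k)$.

Now minimize the Lasso objective over all $b$ with $|\mathcal A\cup\operatorname{supp}b|\le k^2$. By the preceding step, the minimizer has $O(k)$ nonzero entries. Any one further coordinate can therefore be varied without violating the constraint. Hence the minimizer satisfies all optimality conditions and solves the unrestricted Lasso.

All Lasso solutions share its residual and thus the set $F$. Choose $F'$ with $\operatorname{supp}b\setminus\mathcal A\subseteq F'\subseteq F$ and $|F'|=\min\{|F|,k^2-k\}$. The first step gives $|F'|=O(k)$, so $F'=F$ for large $n$. ∎
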